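# A short proof of the central limit theorem for empirically centered sample covariance matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $n$ observations $\mathbf T_n^{1/2}\mathbf x_j\in\mathbb R^p$, where the entries of the $\mathbf x_j$ are i.i.d. with unit variance and finite fourth moment. Assume that $p/n\to c\in(0,\infty)$ and that the non-random matrices $\mathbf T_n$ have bounded norm and a limiting spectral distribution. We give a short proof that centering at the sample mean, instead of the population mean, changes each analytic linear eigenvalue statistic of the sample covariance matrix by an asymptotically non-random amount. Combined with the known central limit theorem for a given population mean, this yields Pan's central limit theorem under its original hypotheses. The argument consists of one block inversion on the negative real axis, one second moment bound and Vitali's theorem.

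*MSC:* 60B20; 60F05

*Keywords:* Central limit theorems; Empirical centering; Linear spectral statistics; Sample covariance matrix

## 1. Introduction

Let $\mathbf x_j=(X_{1j},\dots,X_{pj})^T$, $1\le j\le n$, have i.i.d. real entries with mean $\mu$ and variance one. For a non-negative definite matrix $\mathbf T_n$ put $\mathbf s_j=\mathbf T_n^{1/2}\mathbf x_j$ and $\bar{\mathbf s}=n^{-1}\sum_j\mathbf s_j$. According as the population mean is estimated or known, one forms

$$
\mathcal S=\frac1n\sum_{j=1}^n(\mathbf s_j-\bar{\mathbf s})(\mathbf s_j-\bar{\mathbf s})^T
\qquad\text{or}\qquad
\mathbf S=\frac1n\sum_{j=1}^n(\mathbf s_j-E\mathbf s_j)(\mathbf s_j-E\mathbf s_j)^T .
$$

These matrices differ by a matrix of rank at most one, so they share their limiting spectral distribution. Pan [8] discovered that their central limit theorems nevertheless have different means. The purpose of this paper is to give a simpler proof of his theorem.

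Write $F^{\mathbf B}$ for the empirical spectral distribution of a symmetric matrix $\mathbf B$. If $c_n=p/n\to c>0$ and $H_n=F^{\mathbf T_n}\to H$ weakly, then by [7,10]

$$
F^{\mathbf S}\to F_{c,H}\quad\text{weakly, almost surely.}\tag{1.1}
$$

Here $F_{c,H}$ is non-random. Let $m$ be its Stieltjes transform. The companion probability distribution $\underline F=(1-c)\delta_0+cF_{c,H}$ has Stieltjes transform $\underline m(z)=-(1-c)/z+cm(z)$, which satisfies

$$
z=-\frac1{\underline m(z)}+c\int\frac{t\,dH(t)}{1+t\underline m(z)},\qquad z\notin\mathbb R.\tag{1.2}
$$

Set

$$
G_n=p\,(F^{\mathcal S}-F_{c_n,H_n}),\qquad
\Delta(z)=1-c\int\frac{t^2\underline m^2(z)\,dH(t)}{(1+t\underline m(z))^2},\qquad
\kappa=E(X_{11}-\mu)^4-3 .
$$

**Theorem 1** (Pan [8], Theorem 1). *Assume the following.*

1. *For each $n$ the variables $X_{ij}=X_{ij}^n$ are i.i.d. copies of a real random variable with mean $\mu$, variance one and finite fourth moment.*
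2. *$p/n\to c\in(0,\infty)$.*
3. *The functions $g_1,\dots,g_k$ on $\mathbb R$ are analytic on an open region $\mathcal D\subset\mathbb C$ containing $J=[a,b]$, where*
$$
a=\liminf_n\lambda_{\min}(\mathbf T_n)\,I_{(0,1)}(c)(1-\sqrt c)^2,\qquad b=\limsup_n\lambda_{\max}(\mathbf T_n)(1+\sqrt c)^2 .
$$
4. *The matrices $\mathbf T_n$ are non-random, symmetric and non-negative definite, $\sup_n\|\mathbf T_n\|<\infty$, and $H_n\to H$ weakly.*
5. *With $\mathbf K_r(z)=\mathbf T_n^{1/2}(\underline m(z)\mathbf T_n+\mathbf I)^{-r}\mathbf T_n^{1/2}$,*
$$
\frac1p\sum_{i=1}^p\mathbf K_1(z_1)_{ii}\mathbf K_1(z_2)_{ii}\to h_1(z_1,z_2),\qquad
\frac1p\sum_{i=1}^p\mathbf K_1(z)_{ii}\mathbf K_2(z)_{ii}\to h_2(z).
$$

*Then $(\int g_1\,dG_n,\dots,\int g_k\,dG_n)$ has a Gaussian limit $(X_{g_1},\dots,X_{g_k})$ in distribution, where*

$$
\begin{aligned}
EX_g={}&-\frac{c}{2\pi i}\oint \frac{g(z)\underline m^3(z)}{\Delta^2(z)}\int\frac{t^2\,dH(t)}{(1+t\underline m(z))^3}\,dz
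-\frac{c\kappa}{2\pi i}\oint \frac{g(z)\underline m^3(z)h_2(z)}{\Delta(z)}\,dz\\
&+\frac{c}{2\pi i}\oint \frac{g(z)\underline m(z)}{z\Delta(z)}\int\frac{t\,dH(t)}{(1+t\underline m(z))^2}\,dz
\end{aligned}\tag{1.3}
$$

*and*

$$
\begin{aligned}
\operatorname{Cov}(X_{g_1},X_{g_2})={}&-\frac1{2\pi^2}\oint\!\!\oint\frac{g_1(z_1)g_2(z_2)\,\underline m'(z_1)\underline m'(z_2)}{(\underline m(z_1)-\underline m(z_2))^2}\,dz_1dz_2\\
&-\frac{c\kappa}{4\pi^2}\oint\!\!\oint g_1(z_1)g_2(z_2)\frac{\partial^2}{\partial z_1\partial z_2}\bigl[\underline m(z_1)\underline m(z_2)h_1(z_1,z_2)\bigr]dz_1dz_2 .
\end{aligned}\tag{1.4}
$$

*All contours are simple and positively oriented, lie in $\mathcal D$ together with their interiors, and surround the supports of $F_{c,H}$ and of $F_{c_n,H_n}$ for large $n$. The two contours in* (1.4) *do not meet.*

**Remark 1.** In [8] the averages in Condition 5 are printed with $n$ in place of $p$. The index $i$ labels coordinates of $\mathbb R^p$, and we use the normalization of (1.17) and (1.18) in [9], where the condition originates.

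Besides (1.1) and (1.2), we use two published results. Both concern only $\mathbf S$, and both are also inputs to the proof in [8].

**(A)** *Extreme eigenvalues* [11,2]. Under Conditions 1 and 2 with $\mathbf T_n=\mathbf I$, almost surely $\lambda_{\max}(\mathbf S)\to(1+\sqrt c)^2$ and, if $c<1$, $\lambda_{\min}(\mathbf S)\to(1-\sqrt c)^2$. For $\mathbf B\ge0$ the spectrum of $\mathbf T_n^{1/2}\mathbf B\mathbf T_n^{1/2}$ lies between $\lambda_{\min}(\mathbf T_n)\lambda_{\min}(\mathbf B)$ and $\lambda_{\max}(\mathbf T_n)\lambda_{\max}(\mathbf B)$. Hence, under Conditions 1, 2 and 4,

$$
\max_i\operatorname{dist}(\lambda_i(\mathbf S),J)\xrightarrow{\text{i.p.}}0.\tag{1.5}
$$

**(B)** *The central limit theorem for a known mean* (Pan and Zhou [9], Theorem 1.4(a), extending Bai and Silverstein [1]). Under Conditions 1–5, the vector with components $p\int g_l\,d(F^{\mathbf S}-F_{c_n,H_n})$ converges in distribution to a Gaussian vector. Its covariance is (1.4), and its mean consists of the first two terms of (1.3).

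What Theorem 1 adds to (B) is the effect of the sample mean. We isolate it as follows, writing

$$
\varphi(z)=-z\underline m(z)=1-c-czm(z).
$$

**Theorem 2.** *Assume Conditions 1–4 and let $g\in\{g_1,\dots,g_k\}$. With probability tending to one, all eigenvalues of $\mathcal S$ lie in $\mathcal D$. Moreover, for a contour as in Theorem 1,*

$$
\operatorname{tr}g(\mathcal S)-\operatorname{tr}g(\mathbf S)\xrightarrow{\text{i.p.}}\frac1{2\pi i}\oint g(z)\frac{\varphi'(z)}{\varphi(z)}\,dz .\tag{1.6}
$$

The original proof in [8] studies the two processes $\bar{\mathbf s}^T(\mathbf S-z\mathbf I)^{-r}\bar{\mathbf s}$, $r=1,2$, on a contour. It truncates the entries and the processes, uses martingale decompositions for convergence and tightness, and computes the means with estimates from inside the proof in [1]. It also invokes separate theorems on the extreme eigenvalues of $\mathcal S$. The rank-one reduction, and the observation that the extra mean involves a logarithmic derivative, are already there ((2.23) and (2.55) of [8]).

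The closest later work is that of Zheng and Bai [12] and Zheng, Bai and Yao [13]. They express the correction as the substitution of $n-1$ for $n$, and they allow complex and non-identically distributed entries. The proof in [12] uses interlacing and Vitali's theorem to simplify the passage to a contour. It still truncates, and it expands the resolvent to third order. Its Lemma 4.3 treats, at non-real $z$, the same off-diagonal sum as our (2.3). It obtains a better rate, by deleting four observations and estimating 36 products.

We work instead with the ratio of the two characteristic polynomials. On the negative axis this ratio is a quadratic form of a matrix between $0$ and $\mathbf I$, and deleting a single observation is enough to find its limit. Analyticity then gives uniform convergence, convergence of the derivative, and the location of the eigenvalues of $\mathcal S$. The comparison thus needs no truncation, martingale, tightness estimate or resolvent expansion.

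The individual tools are familiar. The ratio is a perturbation determinant in the sense of Krein [6], and Vitali's theorem is used in this subject in [1]. Bounding a second moment by expanding only one of the two factors is a standard device in Stein's method (see [4]). The estimate (2.3) is a weak global analogue, in one direction, of the isotropic laws of [3,5], which assume higher moments and are not used here.

Section 2 contains the proofs of both theorems. The eigenvector results of [8] are not considered. Below, $\|\cdot\|$ is the Euclidean or spectral norm, and inequalities between symmetric matrices refer to their quadratic forms.

## 2. Proof of Theorems 1 and 2

Neither $\mathcal S$ nor $\mathbf S$ changes when $\mu$ is subtracted from every $X_{ij}$, so we take $\mu=0$. The conclusions depend only on the law of the $n$th sample, so we may take all samples from one double array. Let $\mathbf 1_n\in\mathbb R^n$ be the vector of ones, and put

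$$
\mathbf Y=n^{-1/2}(\mathbf s_1,\dots,\mathbf s_n),\qquad \mathbf u=n^{-1/2}\mathbf 1_n .
$$

Then $\mathbf S=\mathbf Y\mathbf Y^T$, $\bar{\mathbf s}=\mathbf Y\mathbf u$ and $\mathcal S=\mathbf S-\bar{\mathbf s}\bar{\mathbf s}^T$. For $z$ outside the spectrum of $\mathbf S$, the rank-one determinant formula gives

$$
\varphi_n(z):=\frac{\det(\mathcal S-z\mathbf I)}{\det(\mathbf S-z\mathbf I)}=1-\mathbf u^T\mathbf Y^T(\mathbf S-z\mathbf I)^{-1}\mathbf Y\mathbf u .\tag{2.1}
$$

We show that $\varphi_n\to\varphi$, first on the negative axis and then on a contour.

### 2.1. Convergence of $\varphi_n$ on the negative axis

Fix $\tau>0$. In this subsection $M$ denotes constants depending only on $\tau$ and on upper bounds for $p/n$, $\|\mathbf T_n\|$ and $EX_{11}^4$. The identity $\mathbf I-\mathbf B^T(\mathbf I+\mathbf B\mathbf B^T)^{-1}\mathbf B=(\mathbf I+\mathbf B^T\mathbf B)^{-1}$ turns (2.1) into

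$$
\varphi_n(-1/\tau)=\mathbf u^T\mathbf R\mathbf u,\qquad \mathbf R=(\mathbf I+\tau\mathbf Y^T\mathbf Y)^{-1},\qquad 0\le\mathbf R\le\mathbf I .\tag{2.2}
$$

We claim that

$$
\eta:=\mathbf u^T\mathbf R\mathbf u-\frac1n\operatorname{tr}\mathbf R=\frac1n\sum_{i\ne j}R_{ij}
\qquad\text{satisfies}\qquad E\eta^2\le\frac M{\sqrt n}.\tag{2.3}
$$

Write $\sqrt\tau\,\mathbf Y=(\mathbf y,\mathbf Z)$, where the first column $\mathbf y=(\tau/n)^{1/2}\mathbf T_n^{1/2}\mathbf x_1$ is independent of $\mathbf Z$. With $\mathbf R_1=(\mathbf I+\mathbf Z^T\mathbf Z)^{-1}$, block inversion gives

$$
\mathbf R=\begin{pmatrix}0&0\\0&\mathbf R_1\end{pmatrix}+\beta\,\mathbf v\mathbf v^T,\tag{2.4}
$$

where

$$
\mathbf v=\begin{pmatrix}1\\-\mathbf R_1\mathbf Z^T\mathbf y\end{pmatrix},\qquad
\beta=\frac1{1+q},\qquad q=\mathbf y^T(\mathbf I+\mathbf Z\mathbf Z^T)^{-1}\mathbf y\ge0 .
$$

In particular $\sum_{j\ne1}R_{1j}=-\beta\xi$, where $\xi=\mathbf 1_{n-1}^T\mathbf R_1\mathbf Z^T\mathbf y$. The singular values of $\mathbf Z\mathbf R_1$ have the form $\sigma/(1+\sigma^2)\le 1$, so

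$$
E(\xi\mid\mathbf Z)=0,\qquad E(\xi^2\mid\mathbf Z)=\frac\tau n\|\mathbf T_n^{1/2}\mathbf Z\mathbf R_1\mathbf 1_{n-1}\|^2\le M .\tag{2.5}
$$

We next check that $\eta$ and $\beta$ are close to the following functions of $\mathbf Z$ alone:

$$
\eta_1=\frac1n\sum_{i\ne j}(\mathbf R_1)_{ij},\qquad \beta_1=\frac1{1+E(q\mid\mathbf Z)} .
$$

By (2.4) we have $\beta\mathbf v\mathbf v^T\le\mathbf R\le\mathbf I$, hence $\beta\|\mathbf v\|^2\le1$. Also by (2.4),

$$
\eta-\eta_1=\beta(\mathbf u^T\mathbf v)^2-\beta\|\mathbf v\|^2/n .
$$

The first term lies in $[0,1]$ and equals $\beta(1-\xi)^2/n$. The subtracted term lies in $[0,1/n]$. Therefore

$$
E(\eta-\eta_1)^2\le E|\eta-\eta_1|\le\frac{E(1-\xi)^2+1}n\le\frac Mn .\tag{2.6}
$$

Further, $q=\mathbf x_1^T\mathbf A\mathbf x_1$, where $\mathbf A$ is symmetric, depends only on $\mathbf Z$, and has $\|\mathbf A\|\le\tau\|\mathbf T_n\|/n$. Thus

$$
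\operatorname{Var}(q\mid\mathbf Z)=2\sum_{i\ne j}A_{ij}^2+(EX_{11}^4-1)\sum_iA_{ii}^2\le Mp\|\mathbf A\|^2\le \frac Mn .
$$

Since $x\mapsto1/(1+x)$ is 1-Lipschitz on $[0,\infty)$, it follows that

$$
E(\beta-\beta_1)^2\le M/n .\tag{2.7}
$$

Permuting the observations preserves their joint law and the value of $\eta$. Expanding one factor of $\eta^2$, we therefore get

$$
E\eta^2=\frac1n\sum_{i=1}^nE\Bigl[\eta\sum_{j\ne i}R_{ij}\Bigr]=-E[\eta\beta\xi]=-E[(\eta\beta-\eta_1\beta_1)\xi],
$$

where the last step uses $E(\xi\mid\mathbf Z)=0$. As $|\eta|\le1$ and $0<\beta_1\le1$,

$$
|\eta\beta-\eta_1\beta_1|\le|\beta-\beta_1|+|\eta-\eta_1| .
$$

The Cauchy–Schwarz inequality and (2.5)–(2.7) now prove (2.3).

The matrices $\mathbf Y^T\mathbf Y$ and $\mathbf S$ have the same non-zero eigenvalues, so (1.1) gives

$$
\frac1n\operatorname{tr}\mathbf R\to\int\frac{d\underline F(x)}{1+\tau x}=\varphi(-1/\tau).
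$$

Together with (2.2) and (2.3), this yields

$$
\varphi_n(z)\xrightarrow{\text{i.p.}}\varphi(z)\qquad\text{for every }z<0 .\tag{2.8}
$$

### 2.2. Absence of zeros of $\varphi$

The function $\varphi$ is analytic off $\operatorname{supp}F_{c,H}$, and this support is contained in $J$ by (1.1) and (1.5). We check that $\varphi$ has no zero off the support. For non-real $z$, equation (1.2) reads

$$
\varphi(z)=1-c+c\int\frac{dH(t)}{1+t\underline m(z)} .\tag{2.9}
$$

Suppose that $\varphi(z_0)=0$ with $z_0\notin\operatorname{supp}F_{c,H}$. Then $z_0$ is real, because $\Im\underline m(z)\neq0$ for non-real $z$. We let $z\to z_0$ in (2.9), recalling that $H$ has compact support in $[0,\infty)$.

If $z_0\ne0$, then $\underline m(z_0)=0$, and (2.9) gives $\varphi(z_0)=1$. If $z_0=0$, then $\varphi(0)=1-c$ forces $c=1$. In that case $\underline m(0)=m(0)>0$, and (2.9) gives $\varphi(0)>0$. Both cases are contradictory.

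By Cauchy's theorem, the integral in (1.6) is therefore independent of the contour. Choose $\varepsilon>0$ with $\{z:\operatorname{dist}(z,J)\le2\varepsilon\}\subset\mathcal D$. We use the boundary $\mathcal C$ of this set.

### 2.3. Convergence of $\operatorname{tr}g(\mathcal S)-\operatorname{tr}g(\mathbf S)$

Every subsequence has a further subsequence along which, almost surely, the convergence (1.5) holds and (2.8) holds at all negative rationals. Fix such a subsequence and such an outcome. To prove Theorem 2 it suffices to show that, along it, the eigenvalues of $\mathcal S$ eventually lie inside $\mathcal C$ and the convergence (1.6) holds.

Let $\Omega=\{z:\operatorname{dist}(z,J)>\varepsilon\}$, a connected open set containing $\mathcal C$. For large $n$ the spectrum of $\mathbf S$ is within $\varepsilon/2$ of $J$. By (2.1), $\varphi_n$ is then analytic on $\Omega$, with

$$
|\varphi_n(z)|\le1+2\|\mathbf S\|/\varepsilon\le 2+2b/\varepsilon .
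$$

The negative rationals have an accumulation point in $\Omega$. Hence Vitali's theorem gives

$$
\varphi_n\to\varphi\quad\text{and}\quad\varphi_n'\to\varphi'\qquad\text{uniformly on compact subsets of }\Omega .\tag{2.10}
$$

Since $0\le\mathcal S\le\mathbf S$, the eigenvalues of $\mathcal S$ lie in $[0,b+\varepsilon]$. Any of them that is not inside $\mathcal C$ is a zero of $\varphi_n$ in the compact set

$$
\{x\in[0,b+\varepsilon]:\operatorname{dist}(x,J)\ge2\varepsilon\}\subset\Omega .
$$

By (2.10) and Section 2.2, there is no such zero for large $n$. So both spectra lie inside $\mathcal C$, and Cauchy's formula gives

$$
\begin{aligned}
\operatorname{tr}g(\mathcal S)-\operatorname{tr}g(\mathbf S)
&=\frac1{2\pi i}\oint_{\mathcal C}g(z)\sum_{j=1}^p\Bigl(\frac1{z-\lambda_j(\mathcal S)}-\frac1{z-\lambda_j(\mathbf S)}\Bigr)dz\\
&=\frac1{2\pi i}\oint_{\mathcal C}g(z)\frac{\varphi_n'(z)}{\varphi_n(z)}\,dz .
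\end{aligned}
$$

Again by (2.10) and Section 2.2, $\varphi_n'/\varphi_n\to\varphi'/\varphi$ uniformly on $\mathcal C$. This proves Theorem 2. $\square$

### 2.4. Derivation of (1.3) and (1.4)

Differentiating (1.2) gives $\underline m'(z)\Delta(z)=\underline m^2(z)$. Differentiating (2.9) and dividing by $\varphi=-z\underline m$, we obtain

$$
\frac{\varphi'(z)}{\varphi(z)}=\frac{c\,\underline m'(z)}{z\underline m(z)}\int\frac{t\,dH(t)}{(1+t\underline m(z))^2}
=\frac{c\,\underline m(z)}{z\Delta(z)}\int\frac{t\,dH(t)}{(1+t\underline m(z))^2}
$$

for non-real $z$. At real points of the contour the right side is understood by continuity. Thus the limit in (1.6) is the third term of (1.3). Finally,

$$
\int g_l\,dG_n=p\int g_l\,d(F^{\mathbf S}-F_{c_n,H_n})+\bigl[\operatorname{tr}g_l(\mathcal S)-\operatorname{tr}g_l(\mathbf S)\bigr],\qquad 1\le l\le k .
$$

The first terms on the right converge jointly in distribution by (B), and the brackets converge in probability to constants by Theorem 2. Slutsky's theorem gives a Gaussian limit with mean (1.3) and covariance (1.4). This proves Theorem 1. $\square$
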